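# EXACT AND DIMENSION-FREE EXPONENTS FOR THE DELETED ESTIMATE IN NN DISCRIMINATION WITH DENSITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat R_n$ be the deleted (leave-one-out) estimate of the error probability of the $k$-NN rule in $\mathbb R^d$, with $k$ fixed, and let $R$ be the limiting error probability. In 1985 Bai proved that $P(|\hat R_n-R|\ge\varepsilon)\le Ce^{-an}$ for some $a>0$ if the law of the observations has no atoms. The explicit values of $a$ in the later literature decrease exponentially with $d$. We show that one can take $a=\varepsilon^2/(100k)$ if the observations have a density, either in $\mathbb R^d$ or, for the Euclidean distance, on countably many $C^1$ submanifolds. The constant $C$ still depends on the distribution. Under the same assumption we prove a large deviation principle, which gives the exact exponent for all but at most two values of $\varepsilon$. For a general non-atomic law, the dimensional constant in our exponent is multiplied by the mass of the part having no such density. In high dimension, both the dimension-free bound and the large deviation principle fail for some non-atomic laws.

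## § 1. Introduction

Consider independent copies $(X_1,\theta_1),\dots,(X_n,\theta_n)$ of a pair $(X,\theta)$, with observation $X\in\mathbb R^d$ and label $\theta\in\{1,\dots,s\}$. Write $Q$ for the law of $X$ and $\eta(x)$ for the vector of probabilities $P(\theta=i\mid X=x)$. Fix $k\ge1$ and a distance $\rho$ induced by a norm. Let $\theta_{nj}$ be the most frequent label among the $k$ nearest neighbors of $X_j$ in the rest of the sample. Equal distances are ordered by index, and a tied vote is decided by an independent uniform variable $U_j$. The deleted estimate is

$$\hat R_n=\frac1n\sum_{j=1}^n 1\{\theta_j\ne\theta_{nj}\}.$$

For a probability vector $p$, let $r(p)$ be the probability that the vote of $k$ independent labels with law $p$ differs from one further such label. This is a polynomial in $p$. The error probability of the rule tends to $R=E\,r(\eta(X))$ (see [3]; for non-atomic $Q$ this also follows from Theorem 1).

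Wagner [2] proved that $\hat R_n\to R$ in probability for $k=1$, $s=2$. Bai [1] proved that for non-atomic $Q$, with the Euclidean or the maximum distance,

$$P(|\hat R_n-R|\ge\varepsilon)\le Ce^{-an},\tag{1}$$

where $a$ and $C$ are unspecified and depend on the distribution. Later inequalities for $\hat R_n-E\hat R_n$, stated for two classes and the Euclidean distance, make $a$ explicit. Devroye, Györfi and Lugosi [4, Theorem 24.4] use bounded differences. The best result known to us is due to Celisse and Mary-Huard [5, Theorem 4.1]. It gives $a$ of order $\varepsilon^2/(k^2\gamma_d)$, where Stone's constant $\gamma_d$ grows exponentially with $d$.

Dimension-free second moment bounds are known for related quantities. Rogers and Wagner [6] have one for the difference between $\hat R_n$ and the conditional error probability. For laws with a density, [7] has one for the asymptotic variance of a nearest neighbor estimate of the residual variance.

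Our purpose is to remove the dimension from $a$ and to determine the best $a$. The constant $C$ cannot be made distribution-free: labels that are deterministic on a very fine checkerboard give $R=0$, while $E\hat R_n$ is close to $1/2$.

Let $\gamma$ be the least number of sets of diameter less than $1$ that cover the unit sphere of $\rho$. By a *manifold* we mean an open subset of $\mathbb R^d$ or, when $\rho$ is Euclidean, an embedded $C^1$ submanifold of any dimension from $1$ to $d$. Fix countably many disjoint Borel sets $\Omega_j$, possibly none, such that $\Omega_j$ lies in a manifold and $Q|_{\Omega_j}$ has a density with respect to the volume measure of that manifold. For $x\in\Omega_j$ let $\nu(x)$ be the dimension of the manifold, and put $\nu(x)=0$ elsewhere. Set

$$\sigma=P(\nu(X)=0).$$

We can take $\sigma=0$ if $Q$ has a Lebesgue density. We can also do so for a countable mixture of laws with densities on manifolds, by assigning each point to a manifold of least dimension through it. No regularity is required of the densities or of $\eta$.

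**Theorem 1.** *Let $Q$ be non-atomic. For every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\frac1n\log P(|\hat R_n-R|\ge\varepsilon)<-\frac{\varepsilon^2}{k(100+\sigma\gamma)}.\tag{2}$$

*In particular, if $\sigma=0$, then (1) holds with $a=\varepsilon^2/(100k)$ and some $C$ independent of $n$.*

Regard $\mathbb R^\nu$ as a coordinate subspace of $\mathbb R^d$, and let $\mu_\nu$ be the uniform law on $[0,1]^\nu$. Here $\nu$ ranges over the dimensions allowed for manifolds.

**Theorem 2.** *For samples from $\mu_\nu\otimes p$, the limit $\psi_\nu(p,\lambda)=\lim n^{-1}\log Ee^{\lambda n\hat R_n}$ exists for all real $\lambda$ and is continuous in $p$. For every distribution with $\sigma=0$,*

$$\lim_{n\to\infty}\frac1n\log Ee^{\lambda n\hat R_n}=\Lambda(\lambda):=\log E\exp\psi_{\nu(X)}(\eta(X),\lambda),\tag{3}$$

*and $\hat R_n$ satisfies the large deviation principle with speed $n$ and rate function $I(t)=\sup_\lambda\{\lambda t-\Lambda(\lambda)\}$. For all $\varepsilon>0$ with at most two exceptions,*

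$$\lim_{n\to\infty}\frac1n\log P(|\hat R_n-R|\ge\varepsilon)=-\min\{I(R-\varepsilon),I(R+\varepsilon)\}.\tag{4}$$

Thus the exact exponent depends on the distribution only through the law of $(\nu(X),\eta(X))$. We compute $\psi_1$ for $k=1$ in Example 1. The next theorem shows that the absence of atoms is not enough for either conclusion.

**Theorem 3.** *Let $k=1$, $s=2$ and $\eta\equiv(3/4,1/4)$. Let $\rho$ be the Euclidean or the maximum distance, and let $d$ be sufficiently large. There is a set of non-atomic laws $Q$ on $[0,1]^d$, residual in the weak topology, for which*

$$\liminf_n\frac1n\log P(|\hat R_n-R|\ge\varepsilon)\le-\frac1{2500}<-e^{-d/20}\le\limsup_n\frac1n\log P(|\hat R_n-R|\ge\varepsilon)$$

*for all $\varepsilon\in[1/5,1/4]$.*

The dimension enters the earlier bounds through the largest number of points that can share one neighbor. The main step here is Lemma 7. It bounds exponential moments of the total excess of these numbers for uniformly scattered points, with constants free of $d$. We use Finner's inequality [11], whose consequence for tail bounds is known as the read-$k$ inequality [12].

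Large deviation principles for other functionals of nearest neighbor graphs were proved by Seppäläinen and Yukich [8] and Schreiber and Yukich [9]. Lemma 5 uses near-additivity as in [8], together with the Ruelle–Lanford subadditive method (see [10, § 6.1]).

## § 2. Some Lemmas

For a finite sample, let $H$ be the number of errors made by the deleted rule, so that $H_n=n\hat R_n$. Put $H=0$ for samples of size at most $k$. If a point has fewer than $l$ candidates, all of them count among its $l$ nearest neighbors. Translations and dilations do not change $H$. We call $(\theta_j,U_j)$ the *mark* of $X_j$, and put $b=k\gamma+1$.

Part (i) of the first lemma is the cone argument of Fritz [13] and Stone [14], also used in [1].

**Lemma 1.** (i) *Among distinct points, no point is one of the $l$ nearest neighbors of more than $l\gamma$ others. Hence deleting one observation changes $H$ by at most $b$.*

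(ii) *If two laws of $(X,\theta)$ have non-atomic $X$-marginals and are within $\delta\le1$ in total variation, their samples can be coupled so that*

$$P(|H_n-H_n'|\ge\varepsilon n)\le2^n\delta^{\varepsilon n/(2b)}.$$

*Proof.* Put the point in question at the origin and write $|x|=\rho(x,0)$. The covering of the sphere gives $\gamma$ cones. If $x,y$ lie in one cone and $0<|y|\le|x|$, then

$$|x-y|\le|x|-|y|+|y|\,\Big|\frac{x}{|x|}-\frac{y}{|y|}\Big|<|x|.$$

Of any $l+1$ points in a cone, one farthest from the origin therefore has $l$ points strictly nearer to it than the origin. This proves the first assertion. A deletion affects only the term of the deleted point and the terms of the points having it as a neighbor.

For (ii), couple the observations independently so that each pair differs with probability at most $\delta$. The event requires at least $\varepsilon n/(2b)$ unequal pairs. Take a union bound over sets of indices. ∎

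**Lemma 2.** *Let a sample lie in a finite union of sets whose mutual distances exceed $h$. Suppose that $N$ sets of diameter at most $h$ cover the union. Then $H$ differs by at most $kN$ from the sum of the counts of the separate subsamples.*

*Proof.* If a covering set contains more than $k$ sample points, each of them has its $k$ nearest neighbors within distance $h$, hence in its own subsample. At most $kN$ points remain. ∎

**Lemma 3.** *For every $\beta>0$ the following holds for all sufficiently small $\delta>0$. Suppose that $\phi:[0,1]^\nu\to\mathbb R^d$ satisfies, for some $c>0$,*

$$c\rho(x,y)\le\rho(\phi(x),\phi(y))\le(1+\delta)c\rho(x,y).\tag{5}$$

*Let $H$ be the count of $m$ marked points drawn independently from $\mu_\nu$, and $H'$ the count after the points are moved by $\phi$. Then $Ee^{\beta|H-H'|}\le4^m$.*

*Proof.* Let $T$ be the number of $i$ for which two consecutive points $X_l,X_j$ among the $k+1$ nearest neighbors of $X_i$ satisfy

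$$\rho(X_i,X_l)\le\rho(X_i,X_j)\le(1+\delta)\rho(X_i,X_l).$$

For every other $i$, the map preserves the ordered list of $k$ neighbors. So $|H-H'|\le T$.

By Lemma 1, at least $T/((k+1)\gamma)$ different indices $j$ occur. Choose one pair $(i,l)$ for each. A uniformly random set $J\subset\{1,\dots,m\}$ contains $j$ and omits $i,l$ with probability $1/8$. Some $J$ therefore does so for at least one eighth of these $j$.

For any $J$, let $\Sigma_J\subset\mathbb R^\nu$ be the union of the shells

$$\{x:\rho(X_i,X_l)\le\rho(X_i,x)\le(1+\delta)\rho(X_i,X_l)\},$$

where $i\notin J$ and $X_l$ is one of the $k$ nearest neighbors of $X_i$ in the subsample indexed by $J^c$. With $Y_J=\#\{j\in J:X_j\in\Sigma_J\}$, we have shown that $T\le8(k+1)\gamma\max_JY_J$.

Let $B_i$ be the open ball about $X_i$ whose radius is the distance to the farthest of these neighbors. The balls $B_i$ lie in a fixed bounded set. Almost every $x$ belongs to at most $k\gamma$ of them, by Lemma 1 applied to the subsample with $x$ added. Each of the at most $k$ shells about $X_i$ has volume at most $((1+\delta)^d-1)\operatorname{vol}(B_i)$. Hence $\mu_\nu(\Sigma_J)\le c_1\delta$ for $\delta\le1$, where $c_1$ depends only on $d,k,\rho$.

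Given the points outside $J$, the variable $Y_J$ is binomial. Summing over $J$, we obtain

$$Ee^{\beta T}\le2^m\big(1+c_1\delta e^{8(k+1)\gamma\beta}\big)^m,$$

which is at most $4^m$ for small $\delta$. ∎

A *model* consists of finitely many components. Component $c$ has a weight $q_c>0$, a non-atomic law $Q_c$, a label law $p_c$ and a type $\nu_c\in\{0,\dots,d\}$. We require $\sum q_c=1$, and $Q_c=\mu_{\nu_c}$ whenever $\nu_c\ge1$. Each of $n$ independent observations chooses a component according to $(q_c)$ and is then drawn from $Q_c\otimes p_c$. Let $\tilde H_n$ be the sum of the counts computed separately in the components. The model is *flat* if no component has type $0$.

**Lemma 4.** *Let $Q$ be non-atomic and $\varepsilon,A>0$. There is a model such that, under suitable couplings,*

$$P(|H_n-\tilde H_n|\ge\varepsilon n)\le e^{-An}\quad\text{for all large }n.\tag{6}$$

*The law giving mass $q_c$ to $(\nu_c,p_c)$ can be made arbitrarily close, in the weak topology, to that of $(\nu(X),\eta(X))$. If $\sigma=0$, the model can be taken flat.*

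*Proof.* Let $\delta>0$. A manifold is covered by countably many $C^1$ charts $\phi$, defined on open subsets of $\mathbb R^\nu$, that satisfy (5) with $c=1$. For an open set take the identity. Otherwise write the manifold locally as a graph over a tangent space.

By inner regularity there are finitely many disjoint compact sets $F$ of positive mass, with total mass greater than $1-\delta$, having two properties. On each $F$, the function $\eta$ is within $\delta$ of a constant probability vector in $\ell^1$. Each $F$ lies either in $\{\nu=0\}$ or in the intersection of one $\Omega_j$ with one chart of its manifold. Discard the remaining mass and replace $\eta$ by these constants.

For $F$ of the second kind, the image of $Q|_F$ under $\phi^{-1}$ has a Lebesgue density. Approximate it in $L^1$ by a nonnegative step function on finitely many disjoint closed cubes in the domain of $\phi$. The cubes can be taken in any prescribed neighborhood of $\phi^{-1}(F)$. We may thus keep all their images, and all the sets of the first kind, pairwise disjoint.

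After normalization we have a law $P'$ within $O(\delta)$ of the original one in total variation. It is a finite mixture of product laws carried by disjoint compact sets. Take these as components, giving type $0$ to those of the first kind and replacing each image of a uniform law on a cube by $\mu_\nu$. As $\delta\to0$, the resulting models have the stated weak limit.

We pass from $H_n$ to $\tilde H_n$ in three steps.

1. Changing the law to $P'$ changes the count by $\varepsilon n/3$ or more with probability at most $2^n(O(\delta))^{\varepsilon n/(6b)}$, by Lemma 1.
2. Separating the components changes it by a quantity bounded in $n$, by Lemma 2.
3. Undoing the charts changes it by $\varepsilon n/3$ or more with probability at most $4^ne^{-\beta\varepsilon n/3}$. This follows from Lemma 3 and Markov's inequality, since the components are independent given their sample sizes.

Choose $\beta$ large and then $\delta$ small. ∎

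We record two formulas for later use. If $H_n,\tilde H_n\in[0,n]$ satisfy (6) with $A\ge2|\lambda|$, then $Ee^{\lambda H_n}\le(e^{|\lambda|\varepsilon n}+1)Ee^{\lambda\tilde H_n}$, and the same holds with the roles exchanged. Hence

$$\limsup_n\frac1n\big|\log Ee^{\lambda H_n}-\log Ee^{\lambda\tilde H_n}\big|\le|\lambda|\varepsilon.\tag{7}$$

Next, let $Z_c(m)=Ee^{\lambda H_m}$ under $Q_c\otimes p_c$. If $Z_c(m)\le e^{mz_c+o(m)}$ for every $c$, then

$$Ee^{\lambda\tilde H_n}=\sum_{\sum n_c=n}n!\prod_c\frac{q_c^{n_c}Z_c(n_c)}{n_c!}\le e^{o(n)}\Big(\sum_cq_ce^{z_c}\Big)^n.\tag{8}$$

The same holds with the inequalities reversed.

**Lemma 5.** *For a flat model put $\tilde\pi_n(t,\varepsilon)=P(|\tilde H_n/n-t|<\varepsilon)$. If $t=(t_1+t_2)/2$, then*

$$\liminf_n\frac1n\log\tilde\pi_n(t,2\varepsilon)\ge\limsup_m\frac1{2m}\log\big[\tilde\pi_m(t_1,\varepsilon)\tilde\pi_m(t_2,\varepsilon)\big].$$

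*Proof.* Fix $m$ and $0<\delta<1$. Let $K=j^{d!}$, where $j$ is the largest even integer with $j^{d!}m\le n$. Then $n-Km=o(n)$, so $|\tilde H_n-\tilde H_{Km}|=o(n)$ by Lemma 1.

Divide the cube of each component into $K$ congruent subcubes, numbered $1,\dots,K$. Shrink each about its center to $1-\delta$ times its volume. Consider the event that, for every $i$, exactly $m$ of the first $Km$ observations fall in shrunken subcubes numbered $i$. Since $m!\le e\sqrt m\,(m/e)^m$, its probability is

$$(1-\delta)^{Km}\frac{(Km)!}{(m!)^KK^{Km}}\ge(1-\delta)^{Km}(e\sqrt m)^{-K}.\tag{9}$$

Given this event, the $K$ groups are independent rescaled samples of size $m$ from the model. The gaps between the subcubes are at least a fixed multiple of their side. Lemma 2 therefore gives

$$\Big|\tilde H_{Km}-\sum_{i=1}^K\tilde H_m^{(i)}\Big|\le c_\delta K,$$

where the $\tilde H_m^{(i)}$ are independent copies of $\tilde H_m$ and $c_\delta$ does not depend on $m$ or $K$.

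Require half of the ratios $\tilde H_m^{(i)}/m$ to be within $\varepsilon$ of $t_1$, and the other half within $\varepsilon$ of $t_2$. If $m>2c_\delta/\varepsilon$, we find that the left side of the assertion is at least

$$\log(1-\delta)-\frac{\log(e\sqrt m)}m+\frac1{2m}\log\big[\tilde\pi_m(t_1,\varepsilon)\tilde\pi_m(t_2,\varepsilon)\big].$$

Take the upper limit in $m$ and let $\delta\to0$. ∎

We now turn to the bounds that are free of $d$. Let $f_1,\dots,f_N$ be functions of finitely many independent random elements, each element being used by at most $K$ of the functions. Finner's inequality [11] states that

$$\log E\exp\sum_if_i\le\frac1K\sum_i\log Ee^{Kf_i}.\tag{10}$$

It applies to functions of the restrictions of a Poisson process to finitely many sets that cover no point more than $K$ times. The independent elements are then the restrictions to the cells of the partition generated by these sets.

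We also use Hoeffding's lemma [15]: a centered variable $Y$ with values in an interval of length $h$ satisfies $Ee^{\lambda Y}\le e^{\lambda^2h^2/8}$.

**Lemma 6.** *Let $H$ be a sum of $n$ functions, with values in $[0,1]$, of independent elements $W_j$. Suppose that $W_j$ is used by at most $d_j$ of the functions. For every positive integer $K$,*

$$\log Ee^{\lambda(H-EH)}\le\frac{Kn\lambda^2}8+\sum_{j:\,d_j>K}\min\Big\{\frac{\lambda^2d_j^2}8,\ |\lambda|d_j\Big\}.$$

*Proof.* Let $\mathcal G$ be generated by the $W_j$ with $d_j>K$. Conditionally on $\mathcal G$, inequality (10) and Hoeffding's lemma give

$$E\big[e^{\lambda(H-E(H|\mathcal G))}\mid\mathcal G\big]\le e^{Kn\lambda^2/8}.$$

Changing $W_j$ changes $E(H|\mathcal G)$ by at most $d_j$. Reveal the generators of $\mathcal G$ one at a time. The martingale difference for $W_j$ lies conditionally in an interval of length $d_j$. Bound its exponential moment by Hoeffding's lemma or by $e^{|\lambda|d_j}$. ∎

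Let $\mathbb T$ be the torus obtained from a cube of volume $n$ in $\mathbb R^\nu$, with the quotient distance. Write $|V|$ for the volume of $V\subset\mathbb T$. For a point $y$ of a finite configuration, let $D(y)$ be the number of other points that have $y$ among their $k$ nearest neighbors. Put

$$S_L=\sum_y(D(y)-L)_+.$$

**Lemma 7.** *Let $L\ge90k$ and $0\le t\le1/(10k)$. Let $n$ be so large that balls of $\mathbb R^\nu$ of volume $L/2$ embed in $\mathbb T$. For a Poisson process $\Pi$ of unit intensity on $\mathbb T$,*

$$\log Ee^{tS_L}\le4tkn\,e^{-L/13}.$$

*Proof.* Put $u=4tk\le2/5$ and $w=L/2$. Ties have probability zero and may be broken by any measurable rule.

(i) Color the points red or blue by independent fair coins. For blue $y$, let $D'(y)$ be the number of red points that have $y$ among their $k$ nearest *blue* points. Given $\Pi$ and the event that $y$ is blue, the mean of $D'(y)$ is at least $D(y)/2$. By Jensen's inequality,

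$$S_L\le4E(S'\mid\Pi),\qquad S'=\sum_{y\text{ blue}}(D'(y)-w)_+.$$

Consequently $Ee^{tS_L}\le Ee^{4tS'}$.

The two colors form independent Poisson processes of intensity $1/2$. Let $N(V)$ count the red points in $V$, and let $B(x)$ be the ball of volume $w$ about $x$. Let $O$ be the set of $x\in\mathbb T$ for which $B(x)$ contains fewer than $k$ blue points. For blue $y$, let $V_y$ be the set of $x\notin O$ having $y$ among their $k$ nearest blue points.

If $x\in V_y$, then $y\in B(x)$. All these balls have the same radius, so $x\in B(y)$. Thus $|V_y|\le w$. No point belongs to more than $k$ of the $V_y$, so $\sum|V_y|\le kn$. Moreover,

$$S'\le\sum_y(N(V_y)-w)_++kN(O).\tag{11}$$

Given the blue points, the two terms on the right are independent.

(ii) The function $g(j)=e^{u(j-w)_+}-1$ is convex and $g(0)=0$. Its Poisson expectation is convex in the Poisson mean, because the second derivative is the expectation of the second difference of $g$. Let $Z$ be Poisson with mean $w/2=L/4$. Conditionally on the blue points, it follows that $Eg(N(V_y))\le(|V_y|/w)Eg(Z)$. By (10),

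$$\log E\Big[\exp\Big(4t\sum_y(N(V_y)-w)_+\Big)\,\Big|\,\text{blue}\Big]\le\frac nwEg(Z).$$

Since $u\le\log2$, convexity in $u$ gives $g(j)\le(u/\log2)2^{j-w}$. Also $E2^{Z-w}=e^{L/4-(L/2)\log2}\le e^{-L/13}$. As $w\ge45$,

$$\frac nwEg(Z)\le\frac1{30}\,nu\,e^{-L/13}.\tag{12}$$

(iii) We have $E[e^{uN(O)}\mid\text{blue}]=e^{\tau|O|}$, where $\tau=(e^u-1)/2\le5u/8\le1/4$. Each $x$ belongs to $O$ with probability

$$q=P(Z<k)\le\exp\{3k-(1-e^{-3})L/4\}.$$

Take a cubic grid $\{x_i\}$ in $\mathbb T$ with cells of volume $h$. As $h\to0$, the balls $B(x_i)$ cover no point more than $K=(1+o(1))w/h$ times. By (10),

$$\log E\exp\Big(\tau h\sum_i1\{x_i\in O\}\Big)\le\frac n{hK}\log\big(1+q(e^{\tau hK}-1)\big).$$

The boundary of $O$ lies in finitely many spheres, so the Riemann sums tend to $|O|$. Bounded convergence yields

$$\log Ee^{\tau|O|}\le\frac nwq(e^{\tau w}-1)\le n\tau qe^{L/8}\le\frac58\,nu\,e^{-L/13}.\tag{13}$$

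The last step uses $3k\le L/30$ and $(1-e^{-3})/4-1/30-1/8>1/13$. The lemma follows from (11)–(13). ∎

**Lemma 8.** *For samples from $\mu_\nu\otimes p$ and $|\lambda|\le1/(50k)$,*

$$\limsup_n\frac1n\log Ee^{\lambda H_n}\le\lambda r(p)+23k\lambda^2.$$

*Proof.* We may assume $\lambda\ne0$. Let $H^{\mathbb T}$ be the count for $n$ independent uniform points of $\mathbb T$, with independent labels of law $p$. Given the positions, its mean is $nr(p)$, and the mark of $y$ is used by $D(y)+1$ terms. We apply Lemma 6 with $K=180k$.

Let $M=\lceil2/|\lambda|\rceil$, and let $L$ range over the $M$ integers starting at $90k$. If $D\ge180k$ and $x=D-90k$, then $D+1\le2x+1$. Therefore

$$\min\Big\{\frac{\lambda^2(D+1)^2}8,\ |\lambda|(D+1)\Big\}\le\lambda^2(x+1)\min\{x,M\}\le2\lambda^2\sum_L(D-L)_+.$$

It follows that

$$Ee^{\lambda(H^{\mathbb T}-nr(p))}\le e^{22.5kn\lambda^2}\,E\exp\Big(2\lambda^2\sum_LS_L\Big).$$

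The process $\Pi$ has exactly $n$ points with probability at least $1/(e\sqrt n)$. So we may compute the last expectation for $\Pi$, at the cost of a factor $e\sqrt n$. Put $t=2\lambda^2M\le5|\lambda|\le1/(10k)$. For $\Pi$, Hölder's inequality and Lemma 7 give

$$\log E\exp\Big(2\lambda^2\sum_LS_L\Big)\le\frac1M\sum_L\log Ee^{tS_L}\le8kn\lambda^2\sum_{L\ge90}e^{-L/13}\le\tfrac12kn\lambda^2.$$

This proves the assertion on the torus.

With probability $(1-\delta)^n$, all the points fall in the concentric cube of volume $(1-\delta)n$. Given this event, their count for the distance $\rho$ has the law of $H_n$. On this cube the two distances agree whenever either is at most $c_\delta n^{1/\nu}$, for some $c_\delta>0$. The cube is covered by a number of sets of that diameter which does not depend on $n$. As in Lemma 2, the two counts differ by a bounded amount. Hence

$$Ee^{\lambda H_n}\le O(1)(1-\delta)^{-n}Ee^{\lambda H^{\mathbb T}}.$$

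Let $n\to\infty$ and then $\delta\to0$. ∎

## § 3. The Proofs of the Main Results

*Proof of Theorem 1.* Let $|\lambda|\le1/(50k)$ and $\alpha=\min\{b\lambda^2/8,|\lambda|\}$. Consider a component of type $0$ in a model. Condition on the positions and use Lemma 1 and Lemma 6 with $K=b$, or the trivial bound. This gives $Z_c(m)\le\exp\{m(\lambda r(p_c)+\alpha)\}$ for $m>k$. For the other components use Lemma 8.

Insert these bounds in (8), and pass to the limit along the models of Lemma 4 by means of (7). We obtain

$$\limsup_n\frac1n\log Ee^{\lambda(H_n-nR)}\le23k\lambda^2+\log E\exp\big\{\lambda(r(\eta(X))-R)+\alpha1\{\nu(X)=0\}\big\}.$$

By Hoeffding's lemma, the last expectation is at most

$$e^{\lambda^2/8}+\sigma e^{|\lambda|}(e^\alpha-1)\le e^{\lambda^2/8}+\sigma b\lambda^2/4.$$

The upper limit is therefore at most $k(24+\sigma\gamma/4)\lambda^2$.

We may assume $\varepsilon\le1$. Markov's inequality with $\lambda=\pm2\varepsilon/(k(100+\sigma\gamma))$ bounds the left side of (2) by

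$$-\frac{\varepsilon^2}{k(100+\sigma\gamma)}\Big(2-\frac{96+\sigma\gamma}{100+\sigma\gamma}\Big).$$

The factor in parentheses exceeds $1$. ∎

*Proof of Theorem 2.* Let $\sigma=0$ and $\pi_n(t,\varepsilon)=P(|\hat R_n-t|<\varepsilon)$. We claim that for $t=(t_1+t_2)/2$,

$$\liminf_n\frac1n\log\pi_n(t,5\varepsilon)\ge\ell:=\limsup_m\frac1{2m}\log\big[\pi_m(t_1,\varepsilon)\pi_m(t_2,\varepsilon)\big].\tag{14}$$

Assume $\ell>-\infty$, and take a flat model from Lemma 4 with $A=1-2\ell$. Along a subsequence realizing $\ell$, both $\pi_m(t_i,\varepsilon)$ are at least $e^{2\ell m-o(m)}$. So eventually along it

$$\tilde\pi_m(t_i,2\varepsilon)\ge\pi_m(t_i,\varepsilon)-e^{-Am}\ge\tfrac12\pi_m(t_i,\varepsilon).$$

Lemma 5 gives $\liminf n^{-1}\log\tilde\pi_n(t,4\varepsilon)\ge\ell$. Since $\pi_n(t,5\varepsilon)\ge\tilde\pi_n(t,4\varepsilon)-e^{-An}$ and $\ell>-A$, the claim follows.

Taking $t_1=t_2$ in (14), we see that

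$$\lim_{\varepsilon\downarrow0}\liminf_n\frac1n\log\pi_n(t,\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_n\frac1n\log\pi_n(t,\varepsilon)=:-I(t).$$

For variables in a compact interval, this equality implies the large deviation principle with the lower semicontinuous rate function $I$ [10, Theorem 4.1.11]. By (14), $I$ is midpoint convex, hence convex. By Varadhan's lemma and convex duality [10, Theorem 4.5.10], the limit of $n^{-1}\log Ee^{\lambda H_n}$ exists and $I$ is its Legendre transform.

This applies in particular to $\mu_\nu\otimes p$, so $\psi_\nu$ exists. It is continuous in $p$ by Lemma 1(ii) and (7). For a flat model, (8) and its reverse give

$$\lim_n\frac1n\log Ee^{\lambda\tilde H_n}=\log\sum_cq_c\exp\psi_{\nu_c}(p_c,\lambda).$$

Lemma 4 and (7) now give (3).

By Theorem 1, $I(R)=0$. Hence $I$ is nonincreasing to the left of $R$ and nondecreasing to the right. As a function with values in $[0,\infty]$, it is continuous except possibly at the endpoints of the interval $\{I<\infty\}$. Unless $R-\varepsilon$ or $R+\varepsilon$ is such an endpoint, the infima of $I$ over $\{|t-R|\ge\varepsilon\}$ and $\{|t-R|>\varepsilon\}$ both equal $\min\{I(R-\varepsilon),I(R+\varepsilon)\}$. This proves (4). ∎

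*Proof of Theorem 3.* Here $R=3/8$. Put $F_n(Q,\varepsilon)=P(|\hat R_n-3/8|\ge\varepsilon)$. This is the integral against $Q^n$ of a bounded function that is locally constant wherever the points are distinct and have no distance ties. So it is weakly continuous at every $Q$ with a Lebesgue density.

The laws on $[0,1]^d$ form a compact metrizable space, in which those with densities are dense. The sets $\{Q:P(X_1=X_2)<1/N\}$ are open and dense, so the non-atomic laws are residual. By Baire's theorem it suffices to show, for every $N$, that each of the following conditions holds for a dense set of laws with densities:

(a) $F_n(Q,1/5)<e^{-n/2500}$ for some $n\ge N$;

(b) $F_n(Q,1/4)>\exp(-ne^{-d/20})$ for some $n\ge N$.

By Theorem 1, every law with a density satisfies (a).

For (b), put $m=\lfloor e^{d/16}\rfloor$. The unit sphere contains points $u_1,\dots,u_{m^2}$ with mutual distances greater than $1$. For the maximum distance, use vertices of the cube. For the Euclidean distance, choose them greedily, since a cap of angular radius $\pi/3$ has normalized area at most $e^{-d/8}$ [16, Lemma 2.2].

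Any law is weakly approximated by the uniform law on $K\ge N$ distinct interior points. Replace each such point $y$ by a cluster. The fraction $1/m$ of its mass is spread uniformly over a small central ball about $y$. The rest is spread equally over small outer balls about the points $y+hu_i$. Take $h$ very small, and the radii much smaller still. Let $n=Km$.

As in (9), every cluster receives exactly $m$ observations with probability at least $(e\sqrt m)^{-K}$. Given this, the clusters are independent. In each, the following events have successive conditional probabilities at least $1/e$, $1/2$, $1/4$ and, for large $m$, $1/2$:

1. Exactly one observation lies in the central ball.
2. The others lie in different outer balls.
3. The central observation has label $2$.
4. At least $5m/8$ of the others have label $1$.

When they all occur, the central observation is the nearest neighbor of all the others in its cluster, so $\hat R_n\ge5/8$. Thus $F_n(Q,1/4)\ge(16e^2\sqrt m)^{-n/m}$, which gives (b) for large $d$. ∎

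**Remark 1.** The proofs of Theorems 1 and 2 use only that $\theta_{nj}$ is a fixed function of $U_j$ and of the ordered labels of the $k$ neighbors. Within this class of rules, the order $\varepsilon^2/k$ cannot be improved in any dimension.

To see this, let $\eta\equiv(u,1-u)$, and predict class $1$ when at least $3k/4$ neighbors have label $1$. Then $r(u)=u-(2u-1)g(u)$, where $g(u)=P(\mathrm{Bin}(k,u)\ge3k/4)$. By Stirling's formula,

$$g'(u)=kP\big(\mathrm{Bin}(k-1,u)=\lceil3k/4\rceil-1\big)\ge c\sqrt k$$

for $0\le u-3/4\le k^{-1/2}$ and large $k$. For $\varepsilon$ below an absolute constant, moving $u$ from $3/4$ by $O(\varepsilon/\sqrt k)$ therefore moves the limit of $\hat R_n$ by $2\varepsilon$. This costs relative entropy $O(\varepsilon^2/k)$ per observation. By change of measure, the exponent at $u=3/4$ is $O(\varepsilon^2/k)$. We do not know whether the factor $k$ is needed for the majority vote when $\sigma=0$.

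**Remark 2.** In general $\psi_\nu$ is given only as a limit. For the NN rule on the line it can be computed, as follows.

**Example 1.** Let $d=k=1$. Put $\Delta=\operatorname{diag}(p)$. Let $B_j$ be the $s\times s$ matrix with $1$ on the diagonal and $e^{j\lambda}$ elsewhere. For $m\ge2$, let the $(i,i')$ entry of $G_m$ be the integral of $e^{\lambda H_m}$, under $\mu_1\otimes p$, over the event that the leftmost label is $i$ and the rightmost is $i'$. Then $G_2=\Delta B_2\Delta$.

The ranks of the $m-1$ gaps form a uniform permutation. We split the sample at the largest gap, as in the classical enumeration of permutations by peaks. No point finds its neighbor across that gap unless it is alone on its side. Hence for $m\ge3$,

$$(m-1)G_m=\sum_{i=2}^{m-2}G_iB_0G_{m-i}+\Delta B_1G_{m-1}+G_{m-1}B_1\Delta.$$

So $G(z)=\sum_{m\ge2}G_mz^{m-1}$ solves

$$G'=GB_0G+\Delta B_1G+GB_1\Delta+\Delta B_2\Delta,\qquad G(0)=0.$$

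Its radius of convergence is $e^{-\psi_1(p,\lambda)}$. The coefficients are nonnegative, so by Pringsheim's theorem this radius is the explosion time of the equation.

For $p=(1/2,1/2)$, the sum $g$ of the entries of $G$ satisfies $g'=g^2+(1+e^\lambda)g+(1+e^{2\lambda})/2$. Integrating, and using (3), we find that whenever $X$ has a density on the line and $\theta$ is an independent fair coin,

$$\Lambda(\lambda)=\log\frac{e^\lambda-1}{2\arctan\tanh(\lambda/2)}=\frac\lambda2+\frac{5\lambda^2}{24}+O(\lambda^4).$$

The exact exponent in (1) is then $\frac65\varepsilon^2+O(\varepsilon^4)$ as $\varepsilon\to0$.

## References

[1] Bai Zhidong, The strong consistency of error probability estimates in NN discrimination, *Chin. Ann. of Math.*, **6B** (3) (1985).

[2] Wagner, T. J., *IEEE Trans. Inform. Theory*, **17** (1971), 566–571.

[3] Devroye, L., *Ann. Statist.*, **9** (1981), 1320–1327.

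[4] Devroye, L., Györfi, L. and Lugosi, G., *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[5] Celisse, A. and Mary-Huard, T., Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier, arXiv:1508.04905.

[6] Rogers, W. H. and Wagner, T. J., *Ann. Statist.*, **6** (1978), 506–514.

[7] Devroye, L., Györfi, L., Lugosi, G. and Walk, H., *Electron. J. Statist.*, **12** (2018), 1752–1778.

[8] Seppäläinen, T. and Yukich, J. E., *Probab. Theory Related Fields*, **120** (2001), 309–345.

[9] Schreiber, T. and Yukich, J. E., *Stochastic Process. Appl.*, **115** (2005), 1332–1356.

[10] Dembo, A. and Zeitouni, O., *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[11] Finner, H., *Ann. Probab.*, **20** (1992), 1893–1901.

[12] Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S., *Random Structures Algorithms*, **47** (2015), 99–108.

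[13] Fritz, J., *IEEE Trans. Inform. Theory*, **21** (1975), 552–557.

[14] Stone, C. J., *Ann. Statist.*, **5** (1977), 595–645.

[15] Hoeffding, W., *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.

[16] Ball, K., An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge Univ. Press, 1997, 1–58.
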